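\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lp}{\mbox{\sc LPDelay}}
\newcommand{\GB}{\Gamma^{\rm bud}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Tight Bounds on Weak Coupling for\\ Bayesian Bandits with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite horizon Bayesian bandit problem with $T$ steps, independent arms, general priors, and feedback delays of at most $\delta$. Guha and Munagala proved that its weakly coupled relaxation has constant gap for $\delta\le T/(48\log T)$, and asked for better bounds when delays are large. We show that the order of their threshold is optimal: the gap is bounded if and only if $\delta=O(T/\log T)$, and it is at most $2+o(1)$ if and only if $\delta=o(T/\log T)$.

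More precisely, for $\delta=T/k$ with $k$ an integer, the worst case gap is $\Theta(T^{1/(2k)})$ without budgets on the arms, and $\Theta(T^{1/(2k)}+T^{1/(k+1)}/k)$ with budgets. The constants are absolute. When $\delta$ exceeds a constant and $\delta\log\delta/T$ is below a constant, the gap is $2+\Theta(\sqrt{\delta\log\delta/T})$.

We also show that delays do not combine with metric switching costs at constant loss. With one play per step, a free starting point and $T\ge\delta\ln\delta$, delay reduces the optimum by a factor $\Theta(\log\delta/\log\log\delta)$ in the worst case, however long the horizon is.
\end{abstract}

\section{Introduction}
An agent who allocates plays among uncertain alternatives often has to act before the results of earlier plays are in. In the Bayesian version of this problem the priors are given, and the task is to compete with the best adaptive policy. That policy lives on an exponentially large state space, so guarantees are proved against a relaxation. In this paper we ask how good the standard relaxation is once feedback is delayed.

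\paragraph{Bayesian Bandits with Delayed Feedback.}
There are $n$ independent arms. Arm $i$ has a hidden parameter $\theta_i$ with a known prior, and its rewards are bounded, nonnegative and i.i.d.\ given $\theta_i$. In each of $T\ge2$ steps a policy plays at most $K$ distinct arms. The outcome of a play of arm $i$ at step $t$ can be used from step $t+\delta_i$ on, where $\delta_i$ is a positive integer; thus $\delta_i=1$ means no delay. An arm may have a \emph{budget} that caps its number of plays or its total reward. Let $OPT$ be the largest expected total reward of a policy.

A \emph{single-arm policy} $P_i$ plays only arm $i$, and respects its delay, its budget and the horizon. Let $R(P_i)$ be its expected reward and $\T(P_i)$ its expected number of plays. The weakly coupled relaxation of \cite{GM,GMP} is
\[ \lp=\sup\Big\{\sum_iR(P_i)\ \Big|\ \sum_i\T(P_i)\le KT\Big\}\ \ge\ OPT .\]

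\paragraph{What Was Known.}
Without delays the gap $\lp/OPT$ is at most $2$, and this is tight \cite{GM}. For delays at most $\delta$, Guha and Munagala \cite{GM} bound it by $2+o(1)$ when $\delta=o(\sqrt T)$, and by a constant when $\delta\le T/(48\log T)$. Guha \cite{G26} recently extended the first bound to $\delta\log\delta=o(T)$. Large delays are the first open question of \cite{GM}, and a footnote in \cite{GMP} announces, with the proof omitted, a constant approximation for delays up to $O(T/\log\log T)$. We know of no earlier lower bound above $2$.

\subsection{A Recipe for Lower Bounds}
The relaxation does not record when plays are made, so it may crowd all its valuable plays into the end of the horizon. Since rewards are exchangeable, a feasible policy can respond by sampling ahead of the feedback and finishing early. A lower bound has to make this response expensive. We proceed in three steps.
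\begin{description}
\item[Checkpoints:] We build i.i.d.\ arms that reveal information only at prescribed sample sizes.
\item[Rushing:] A policy saves a round of waiting only by buying a batch of samples before the previous checkpoint has reported. We tune the prior to control how much of that batch is wasted.
\item[Prices:] We give each time step a price, and check that no way of playing an arm makes a profit. This bounds every adaptive policy.
\end{description}

\subsection{Definitions, Results, and Roadmap}
Fix any $K\ge1$. Let $\Gamma(T,\delta)$ be the supremum of $\lp/OPT$ over instances without budgets in which every $\delta_i\le\delta$. Let $\GB(T,\delta)\ge\Gamma(T,\delta)$ be the supremum when budgets are allowed. Both are nondecreasing in $\delta$. All implied constants in this paper are absolute.

\paragraph{Large Delays.} Sections~\ref{sec:lower} and~\ref{sec:upper} prove our main result.

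\begin{theorem}\label{thm:large}
For all integers $1\le k\le T$,
\[\Gamma(T,T/k)=\Theta\big(T^{1/(2k)}\big)\qquad\mbox{and}\qquad\GB(T,T/k)=\Theta\big(T^{1/(2k)}+T^{1/(k+1)}/k\big).\]
Writing $x=T^{1/(2k)}$, a gap of $\Omega(x/\log 2x)$ occurs already with three reward values and no budgets.
\end{theorem}

At $\delta=T/\log\log T$ the gap is therefore $T^{\Theta(1/\log\log T)}$. For general priors, the guarantee announced in \cite{GMP} cannot be proved against \lp.

\paragraph{Small Delays.} Section~\ref{sec:small} determines how fast the gap rises above $2$.

\begin{theorem}\label{thm:small}
Let $\delta\ge10^5$ be an integer with $c=\delta\ln\delta/T\le1/128$. Then
\[2+\sqrt c/114\ \le\ \Gamma(T,\delta)\ \le\ \GB(T,\delta)\ \le\ 2+23\sqrt c .\]
\end{theorem}

The new part is the lower bound. The upper bound is a quantitative form of the statement in \cite{G26}, and we claim no novelty for it. The two theorems together give the following.

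\begin{corollary}\label{cor}
Let $1\le\delta\le T$ be integers. As $T\to\infty$, each of $\Gamma$ and $\GB$ is bounded if and only if $\delta=O(T/\log T)$, and is at most $2+o(1)$ if and only if $\delta=o(T/\log T)$. Whenever $\delta$ divides $T$ and exceeds an absolute constant,
\[\Gamma(T,\delta)=2+\Theta\Big(\sqrt{\delta^{\,\delta/T}-1}\Big).\]
\end{corollary}

\paragraph{Delays with Switching Costs.} Let $K=1$, place the arms in a metric space, and limit the distance travelled to $L$ on every decision path. Travel takes no time. This problem has a constant approximation without delays, and Section~5 of \cite{GM} suggests that the same ideas handle both constraints together. Section~\ref{sec:metric} shows that the combination has an unbounded cost. Let $OPT_\delta$ be the optimum when all delays equal $\delta$.

\begin{theorem}\label{thm:metric}
Let $\delta$ exceed an absolute constant, let $T\ge\delta\ln\delta$, and let the policy choose its starting arm. The worst case of $OPT_1/OPT_\delta$ is $\Theta(\log\delta/\log\log\delta)$. The lower bound holds for equally spaced arms on a line without budgets, and also when the start is fixed at an endpoint.
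\end{theorem}

All these results compare values. We make no claim about running time or computational hardness.

\subsection{Related Work}
Weakly coupled relaxations go back to Whittle \cite{Whittle}. Gupta et al.\ \cite{GKMR} showed that omitting the time index causes an unbounded gap for arms that are not martingales, and they and Ma \cite{Ma} use time-indexed programs instead. Our prices are dual solutions of such a program. Their obstruction does not arise for Bayesian arms without delays.

Our upper bounds build on three ideas from \cite{GM,GMP}: truncation, sampling ahead in order to skip rounds, and interleaving single-arm policies by priority. Geometrically growing stages are familiar from multistage screening \cite{Li} and from regret bounds for batched bandits \cite{PRCS,GHRZ}. Discarding an arm at its first failure appears in \cite{BCZHS}. The linear algebra behind our checkpoints is borrowed from secret sharing \cite{Blakley,Shamir}.

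\section{Preliminaries: Truncation, Staircase Arms and Prices}

\subsection{Accounting for Rewards}
We draw the outcomes of each arm in advance as a tape, and we draw the coins of a policy in advance too. Consider the expected earnings of the $l$-th play of an arm, given $\theta$ and the first $l-1$ outcomes. This quantity is nonincreasing in $l$ under either kind of budget. Let $Y(N)$ be its sum over $l\le N$. Then $Y$ is nondecreasing and concave with $Y(0)=0$, and it is linear if there is no budget.

Whether an $l$-th play is made does not depend on the $l$-th or later outcomes. Hence a policy that makes $N$ plays of the arm earns $\E[Y(N)]$ from it. Concavity gives the Truncation Theorem of \cite{GM} in the following form. If $N\le T$ and $y\le T$, then
\begin{equation}\label{eq:trunc}
N'\ge\min\{N,y\}\quad\Longrightarrow\quad Y(N')\ge (y/T)\,Y(N).
\end{equation}
Several policies below make surplus plays. A surplus play that would exceed a play budget is replaced by an idle step; its outcome would never be consulted.

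\subsection{Staircase Arms}
\begin{definition}
A \emph{screening arm} is good with probability $p$ and bad otherwise. Each play earns $1$ if the arm is good and $0$ if it is bad, but earnings are not observed. The feedback of a play says only whether an \emph{alarm} has been raised so far, and good arms raise none. Let $S(a)$ be the probability that the first $a$ plays raise no alarm.

A \emph{staircase arm} has checkpoints $1=m_1<\dots<m_J\le T$ and levels $1=S_0>S_1>\dots>S_J=p$, with $S(a)=S_j$ for $m_j\le a<m_{j+1}$. Here $m_0=0$ and $m_{J+1}=\infty$. Plays $m_{j-1}+1,\dots,m_j$ form \emph{batch} $j$, for $1\le j\le J$.
\end{definition}

These arms are idealized, but they are limits of Bayesian arms.

\begin{lemma}\label{lem:real}
For every instance of staircase arms, there are Bayesian instances with finitely supported rewards whose values of $OPT$ and \lp\ converge to those of the given instance. Delays, play budgets and distances are unchanged.
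\end{lemma}
\begin{proof}
Let $q$ be a large prime. The hidden parameter of an arm is a subspace $U\subseteq\mathbb F_q^T$. For a good arm $U$ is the whole space. For a bad arm whose first alarm is at play $m$, it is a uniformly random subspace of dimension $m-1$. Each play draws a uniform vector of $U$. If the arm is good, the play also wins a prize of $q$ with probability $1/q$. The reward is the prize, if any, plus an injective code of the vector in $[0,1/q]$. Thus the mean reward is within $1/q$ of that of the staircase arm.

Except with probability $O(nT/q)$, no arm has a prize among its first $T$ outcomes, and the first $\dim U$ vectors of every arm are linearly independent. In that event the first alarm coincides with the first linear dependency. Conversely, the vectors can then be generated from the alarms alone. Before the alarm, draw uniformly from outside the span of the earlier vectors. From the alarm on, draw uniformly from that span.

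So a policy for either instance can be simulated in the other, with error $O(nT/q)$ in total variation for the joint law of the plays and the set of good arms. Expected rewards and numbers of plays change by $o(1)$ as $q\to\infty$. Scaling a solution of \lp\ by $1-o(1)$ restores its feasibility.
\end{proof}

Suppose the delay is $d$. The \emph{patient policy} plays the batches in order, waits $d-1$ steps after each, and quits at an alarm. After batch $J$ it continues until it has made a prescribed total number of plays.

\subsection{Schedules and Prices}
A \emph{schedule} is a sequence of steps $1\le t_1<\dots<t_N\le T$, with $N$ within the play budget if there is one. Its $l$-th play has seen $a_l=|\{h:t_h\le t_l-d\}|$ outcomes, and has \emph{weight} $\omega_l=S(a_l)$.

\begin{lemma}\label{lem:price}
Consider identical screening arms with delay $d$, and prices $\lambda(t)\ge0$. If every schedule satisfies $pN\le\sum_l\omega_l\lambda(t_l)$, then $OPT\le K\sum_{t=1}^T\lambda(t)$.
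\end{lemma}
\begin{proof}
Take any policy, and condition on its coins and on all arms other than $i$. The policy then follows a fixed schedule on arm $i$ until it sees an alarm there. It earns $pN$ from this arm in expectation, and it plays the arm at step $t_l$ with probability at least $\omega_l$. So the expected reward from arm $i$ is at most the expected price of its plays. Sum over $i$, and use that each step has at most $K$ plays.
\end{proof}

For a staircase arm, a play is \emph{informed} if $a_l\ge m_J$, and \emph{blind} otherwise. A blind play has weight at least $S_{J-1}$. Therefore \emph{a flat price of $p/S_{J-1}$ pays for all blind plays}.

Suppose $N\ge m_J$, and put $u_j=t_{m_j}$. An index $1\le j<J$ is \emph{rushed} if $u_{j+1}<u_j+d$. Each play of batch $j+1$ has weight at least $S_j$, and at least $S_{j-1}$ if $j$ is rushed. Let $r$ be the number of rushed indices and $N'$ the number of informed plays. Informed plays occur no earlier than step $u_J+d\ge t_1+(J-r)d$. Hence, whenever $N'>0$,
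\begin{equation}\label{eq:rush}
N'\ \le\ T+1-u_J-d\ \le\ T+1-t_1-(J-r)d .
\end{equation}

\section{Lower Bounds for Large Delays}\label{sec:lower}
All instances in this section have $KT$ identical arms. The three lemmas give the lower bounds of Theorem~\ref{thm:large}. When $G<2$ those bounds are trivial, because $k^{1/k}<2$ and every gap is at least $1$.

\subsection{Arms without Budgets}
\begin{lemma}\label{lem:free}
If $G=\lfloor(T/k)^{1/(2k)}\rfloor\ge2$, then $\Gamma(T,T/k)\ge G/16$.
\end{lemma}
\begin{proof}
Let $w=\lfloor T/G\rfloor\ge kG^{2k-1}$ and $d=\lfloor(T-w)/k\rfloor$. Then $1\le d\le T/k$ and $T-kd\le2w$. Use staircase arms with delay $d$, with $J=k$, and with
\[m_j=G^{2j-2},\qquad S_j=G^{-2j}/k\quad(1\le j<k),\qquad p=1/(kw).\]
The patient policy with $w$ plays in total fits in the horizon. It earns $1/k$, and its expected number of plays is at most $1+\sum_{j=2}^km_jS_{j-1}+pw=2$. Running it on each arm with probability $1/2$ gives $\lp\ge KT/(2k)$.

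We verify Lemma~\ref{lem:price} for
\[\lambda(t)=\frac1{kG}+\frac2k\,\one[t\le2w]+\frac3{kG}.\]
The first term pays for the blind plays, since $p/S_{k-1}\le G^{2k-2}/w\le1/(kG)$. By \eqref{eq:rush} and $d/w\le2G/k$, the informed plays earn
\[pN'\ \le\ p\,(2w+1-t_1)^++prd\ \le\ \frac2k\,\one[t_1\le2w]+r\,\frac{2G}{k^2}.\]
The first play has weight $1$, so the second term of $\lambda$ pays for the first summand. If $j$ is rushed, batch $j+1$ has total weight at least $(m_{j+1}-m_j)S_{j-1}\ge(G^2-1)/k$. The third term of $\lambda$ charges it at least $3(G^2-1)/(k^2G)\ge2G/k^2$, which pays for the second summand.

Thus $OPT\le K\big(4T/(kG)+4w/k\big)\le8KT/(kG)$. Lemma~\ref{lem:real} completes the proof.
\end{proof}

\subsection{Arms with Budgets}
\begin{lemma}
If $G=\lfloor T^{1/(k+1)}\rfloor\ge2$, then $\GB(T,T/k)\ge G/(5(k+1))$.
\end{lemma}
\begin{proof}
Give each arm a play budget of $w=G^k\le T/G$, and let $d=\lfloor(T-w)/k\rfloor$. Again $1\le d\le T/k$ and $T-kd\le2w$. Take $J=k$, $m_j=G^{j-1}$ and $S_j=G^{-j}$, so that $p=1/w$. The patient policy with $w$ plays earns $1$ and makes at most $k+1$ plays in expectation. Hence $\lp\ge KT/(k+1)$.

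Use the prices $\lambda(t)=1/G+2/G+\one[t>kd]$. The first term pays for the blind plays. If $r\ge1$, some batch has total weight at least $G-1$, and the second term charges it at least $1\ge pN'$. If $r=0$, every informed play comes after step $kd$ and has weight $p$, so the third term pays for it. Thus $OPT\le K(3T/G+2w)\le5KT/G$, and Lemma~\ref{lem:real} applies.
\end{proof}

\subsection{Three Reward Values}
Lemma~\ref{lem:real} uses a large set of outcomes. At a logarithmic loss we can do with three, so that the state space of an arm has size polynomial in $T$.

\begin{lemma}
In the setting of Lemma~\ref{lem:free}, arms with three reward values give a gap of $\Omega(G/\ln G)$.
\end{lemma}
\begin{proof}
Say that a bad arm in Lemma~\ref{lem:free} has type $j$ if its first alarm is at play $m_j$. Keep the prior on types, but let each play raise an alarm independently, with probability $1$ for type $1$ and $1/(2m_j)$ for type $j\ge2$. The new survival function satisfies $S'(a)\ge S(a)/2$ for all $a$. Doubling the prices gives $OPT\le16KT/(kG)$.

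Run the patient policy with checkpoints $m'_1=1$, $m'_j=\lceil8m_j\ln G\rceil$ for $1<j<k$, and $m'_k=\lceil2m_k\ln T\rceil$ if $k\ge2$. Stop it after $w$ plays. It earns $1/k$.

For $2\le h\le j<k$, type $h$ has prior probability at most $S_jG^{2(j-h+1)}$. It survives $m'_j$ plays with probability at most $e^{-m'_j/(2m_h)}\le G^{-4(j-h+1)}$. So $S'(m'_j)\le2S_j$ for $j<k$. Likewise $S'(m'_k)\le p+1/T$. The expected number of plays is at most
\[1+2\sum_{j=2}^km'_jS_{j-1}+w(p+1/T)=O\big(\ln G+(\ln T)/k\big)=O(\ln G).\]
Hence $\lp=\Omega(KT/(k\ln G))$.

Finally, let an alarm be the reward $0$. Every other play pays $1/q$, except that a good arm pays $q$ with probability $1/q$. Let $q\to\infty$ as in Lemma~\ref{lem:real}.
\end{proof}

\section{Matching Upper Bounds for Large Delays}\label{sec:upper}
Fix a feasible solution $\{P_i\}$ of \lp\ with value $V$, for an instance with all $\delta_i\le T/k$. Let $N_i$ be the number of plays of $P_i$. We show $V=O(x)\,OPT$, where $x$ is the target gap.

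\paragraph{Roadmap:} Section~\ref{sec:slack} shows that policies which finish early can be interleaved, and reduces the problem to the first few plays of each arm. Section~\ref{sec:skip} shows how to make those plays sooner. Sections~\ref{sec:ubud} and~\ref{sec:ufree} treat the two budget models.

\subsection{Scheduling with Slack}\label{sec:slack}
To interleave single-arm policies, we give each a private clock. In every step we serve up to $K$ of the requested plays. The clock of a refused policy stands still, and all other clocks advance. Real gaps between plays are at least the private gaps, so all feedback arrives in time.

\begin{lemma}\label{lem:slack}
Let $s\ge1$ be an integer and let $W\ge s$. Let $\{P'_i\}$ be single-arm policies with no play after step $T-s$. Each play is labelled \emph{urgent} or \emph{deferrable}, and the deferrable plays of a policy lie in an interval of steps determined by its coins. Suppose that for every such interval $I$, the expected total number of plays that are urgent, or deferrable and within $s$ steps of $I$, is at most $KW$. Then
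\[OPT\ge\frac s{4W}\sum_iR(P'_i).\]
\end{lemma}
\begin{proof}
Activate each policy independently with probability $s/(2W)$. Serve urgent requests first, and discard a policy at its $s$-th refusal. The clocks of the remaining policies differ by less than $s$.

Condition on $P'_i$ being active, on its coins, and on arm $i$. Let $I$ be its interval. Each refusal of $P'_i$ comes with $K$ plays of other policies. Each of these is urgent, or is deferrable with private time within $s$ of $I$. The complete runs of the other active policies contain at most $Ks/2$ such plays in expectation. By Markov's inequality, $P'_i$ is discarded with probability at most $1/2$. Otherwise it finishes by step $T$.
\end{proof}

Plays are urgent unless we say otherwise. Let $w=\lfloor T/(256x)\rfloor$.

Suppose first that $w=0$. Play arm $i$ once at step $1$ if $N_i\ge1$; this event depends only on coins. By \eqref{eq:trunc} these policies earn at least $V/T$. Lemma~\ref{lem:slack} with $s=T-1$ and $W=T$ gives $V\le8T\cdot OPT=O(x)\,OPT$.

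So assume $w\ge1$, whence $w\ge T/(512x)$. By concavity,
\[Y(N)\le Y\big((N-w)^+\big)+Y(\min\{N,w\}).\]
Cutting $P_i$ off after step $T-w$ leaves at least $(N_i-w)^+$ plays. By Lemma~\ref{lem:slack} with $s=w$, the first terms contribute at most $(4T/w)\,OPT=O(x)\,OPT$ in all. It remains to bound
\[V'=\sum_i\E\big[Y_i(\min\{N_i,w\})\big].\]

\subsection{Skipping Rounds}\label{sec:skip}
Fix an arm and drop its index. Let $d$ be its delay, and let $b=\lfloor T/d\rfloor\ge k$. The time of the first play depends only on coins. We ignore coins with $N=0$, and otherwise shift the policy to start at step $1$.

From now on $a_j$ denotes the number of plays in the first $jd$ steps. Then $1\le a_1\le\dots\le a_{b+1}=N$, and $a_j$ is determined by the coins and the first $a_{j-1}$ outcomes. Given a cap $H$ and a last index $\kappa$, put $\hat a_j=\min\{a_j,H\}$ and consider the procedure in Figure~\ref{fig:run}.

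\begin{figure}[ht]
\centering\fbox{\begin{minipage}{5.9in}\small
{\bf The Accelerated Run.} Start with $\nu=0$ plays. While $\hat a_\kappa>\nu$, perform a \emph{round}:
\begin{enumerate}
\item Find the least $j$ with $\hat a_j>\nu$. This is the \emph{index} of the round.
\item Play in consecutive steps until $\nu=\min\{\lfloor\rho_j\hat a_j\rfloor,H\}$, where $\rho_j\ge1$ is the \emph{overshoot} at $j$.
\item Wait $d-1$ steps, so that all $\nu$ outcomes are known.
\end{enumerate}
\end{minipage}}
\caption{Every test in this procedure uses only known outcomes.\label{fig:run}}
\end{figure}

Call $j<\kappa$ \emph{$\rho$-cheap} if $\hat a_{j+1}\le\rho\,\hat a_j$. If also $\rho_j=\rho$, then $j$ and $j+1$ are not both indices of rounds. So $f$ such values of $j$ cause at least $f/2$ indices to be skipped. The next lemma says that when few indices are cheap, some are very cheap.

\begin{lemma}\label{lem:growth}
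Let $g_1,\dots,g_m\ge1$ have geometric mean at most $\bar g$. There is a $\phi\in\{\frac12,\frac14,\dots\}$ such that at least $\phi m$ of the $g_j$ are at most $\rho(\phi)=2^{14}\phi^7\bar g$. Moreover $\rho(\phi)\ge1$ and $1/\phi\le\min\{2m,4\bar g^{1/7}\}$.
\end{lemma}
\begin{proof}
The numbers $y_j=\log_{128}(128\bar g/g_j)$ sum to at least $m$. For $h\ge1$, let $f_h$ count the $j$ with $y_j\ge h-1$, that is, with $g_j\le\rho(2^{-h})$. Then $\sum_hf_h\ge\sum_jy_j\ge m$, so $f_h\ge2^{-h}m$ for some $h$. Take the least such $h$ and set $\phi=2^{-h}$.

Since $f_h\ge1$, we have $\rho(\phi)\ge1$, which gives $1/\phi\le4\bar g^{1/7}$. If $h>1$, then $1\le f_h\le f_{h-1}<2\phi m$. If $h=1$, then $1/\phi=2\le2m$.
\end{proof}

We apply the lemma to the ratios $\hat a_{j+1}/\hat a_j$ for $1\le j<\kappa$, whose product is at most $H$. We call $\phi$ the \emph{class} of the decision path. Let $V_\phi$ be the part of $V'$ that comes from paths of class $\phi$. We bound each $V_\phi$ by a separate policy, which does not need to know the class of the path it is on.

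\subsection{Arms with Budgets: Spreading the Surplus}\label{sec:ubud}
Here different arms overshoot at different times, so that their surplus plays seldom compete.

\begin{lemma}\label{lem:ubud}
Let $g=T^{1/(k+1)}$ and $x=\max\{g/k,\sqrt g\}$. Then $V'=O(x)\,OPT$.
\end{lemma}
\begin{proof}
Put $M_0=g/x=\min\{k,\sqrt g\}\le x$. Take $H=w$ and $\kappa=b+1$. There are $b\ge k$ ratios, with product at most $T/x\le kg^k$, so we may use $\bar g=2g$. Every class has $1/\phi\le5g^{1/7}$.

Fix a class $\phi$. Let $\rho=\rho(\phi)$, $M=\lceil\phi^3M_0\rceil\le k$ and $s=\lfloor\phi T/(32M)\rfloor$. Since $M/\phi\le M_0+1/\phi\le6x$, we have $1\le w\le s\le T/M$.

\emph{The runs.} Put an index $j\le b$ in \emph{block} $\ell\in\{1,\dots,M\}$ if $(\ell-1)T/M\le(j-1)d<\ell T/M$. In \emph{run $\ell$}, the rounds with index in block $\ell$ use overshoot $\rho$. Their plays are deferrable, and they are held back until after time $(\ell-1)T/M$. All other rounds use overshoot $2$. There are at most $2N$ urgent plays.

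A round of index $j$ is preceded by at most $(j-1)d$ idle steps, and the whole run has at most $w$ plays. So the deferrable plays lie in $I_\ell=\big((\ell-1)T/M,(\ell+1)T/M\big]$. At most five of these intervals come within $s$ of a given one.

Suppose block $\ell$ has first index $j_0$ and contains $f$ indices that are $\rho$-cheap. The number $r'$ of rounds with index at least $j_0$ is at most $b+2-j_0-f/2$. The last round is preceded by at most $(j_0+r'-2)d$ idle steps. Hence
\begin{equation}\label{eq:finish}
\mbox{run $\ell$ makes at least $\min\{N,w\}$ plays by time } w+T-fd/2 .
\end{equation}

\emph{The surplus.} Let $F_\ell$ be the number of deferrable plays in run $\ell$. We claim that $\sum_\ell F_\ell\le3\rho N$. Before block $\ell$, run $\ell$ agrees with the baseline run that uses overshoot $2$ throughout. So $F_\ell=0$ unless the baseline has a round in block $\ell$. In that case $F_\ell\le\rho\,\hat a_j$, where $j$ is the index of the first baseline round after the block. If there is no such round, which happens for only one such block, then $F_\ell\le\rho N$. The values $\hat a_j$ at least double from one baseline round to the next, so they sum to at most $2N$. The claim follows.

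Call $\ell$ \emph{heavy} if the sum of $\E[F_\ell]$ over all arms exceeds $48\rho KT/(\phi M)$. By the claim, at most $\phi M/16$ values of $\ell$ are heavy.

\emph{The policies.} Policy $P'_i$ picks $\ell$ uniformly at random. It does nothing if $\ell$ is heavy, and otherwise performs run $\ell$ up to step $T-s$. Lemma~\ref{lem:slack} applies with
\[W=2T+240\rho T/(\phi M^2).\]
Consider a path of class $\phi$, and give each $\rho$-cheap index a mass of $d$. The total mass is at least $\phi bd\ge\phi T/2$, and each block has mass at most $2T/M$. Heavy blocks hold at most $\phi T/8$ in total. So do the blocks of mass below $\phi T/(8M)$. Therefore at least $\phi M/8$ blocks are not heavy and have $fd\ge\phi T/(8M)$.

For these blocks the time in \eqref{eq:finish} is at most $T-s$. Hence $\sum_iR(P'_i)\ge\phi V_\phi/8$, and
\[\frac{V_\phi}{OPT}\le\frac{32W}{\phi s}=O\Big(\frac M{\phi^2}+\frac\rho{\phi^3M}\Big)=O\Big(\phi M_0+\frac1{\phi^2}+\frac{\phi g}{M_0}\Big).\]
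The sum over classes is $O(M_0+g^{2/7}+x)=O(x)$.
\end{proof}

Since $\sqrt g\le T^{1/(2k)}$, this proves the upper bound on $\GB$. It also proves the upper bound on $\Gamma$ for $k=1$.

\subsection{Arms without Budgets: Stretching the Exploitation}\label{sec:ufree}
Without budgets, the time that is saved can be spent on playing the arm further. This is the source of the smaller exponent.

\begin{lemma}
Suppose there are no budgets, $k\ge2$, and $x=T^{1/(2k)}$. Then $V'=O(x)\,OPT$.
\end{lemma}
\begin{proof}
For each arm take $H=\min\{w,\lceil b^2T/x^2\rceil\}$ and $\kappa=b$. There are $b-1\ge k-1$ ratios, with product at most $2b^2x^{2k-2}$, so we may use $\bar g=8x^2$. A class that occurs on this arm has $1/\phi\le\min\{2b,6x\}$.

Fix $\phi$. Let $\rho=\rho(\phi)$ and $s=\lfloor\phi T/16\rfloor\ge w$. If $2\phi b<1$, policy $P'$ does nothing. Otherwise it performs the accelerated run with overshoot $\rho$, and quits if the run has not ended by step $T-2s$.

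When the run ends, $Z=\min\{N,H\}$ is known. Indeed, either $\hat a_b=H$, or the first $a_b$ outcomes are known and determine $N$. With probability $Z/H$ the policy then makes $s$ further plays.

On a path of class $\phi$ the run has at most $b-\phi(b-1)/2\le(1-\phi/4)b$ rounds. It therefore ends by time $w+(1-\phi/4)T\le T-2s$. Since $Y$ is linear and $Z/H\ge\min\{N,w\}/w$, we get $\sum_iR(P'_i)\ge(s/w)V_\phi$.

The expected number of plays of $P'$ is at most $(\rho+s/H)\,\E[N]$, and
\[\frac sH\le\frac sw+\frac{sx^2}{b^2T}\le32\phi x+\phi^3x^2 .\]
So Lemma~\ref{lem:slack} applies with $W=O(\phi^3x^2+\phi x)\,T$. It gives
\[V_\phi/OPT\le4wW/s^2=O(\phi x+1/\phi).\]
The sum over classes is $O(x)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:large}.

\section{Small Delays and the Threshold}\label{sec:small}
Throughout this section $\delta\ge10^5$ and $c=\delta\ln\delta/T\le1/128$.

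\subsection{A Gap Strictly Above Two}
We build arms that take a fraction $\tau$ of the horizon to test. The relaxation starts every test at step $1$, and loses a fraction $\tau$ of its value. A feasible policy starts its tests throughout the horizon. On average it has half as much time left, so the same wait costs it a larger fraction.

\begin{lemma}
$\Gamma(T,\delta)\ge2+\sqrt c/114$.
\end{lemma}
\begin{proof}
Let $J=\lfloor\sqrt{T\ln\delta/(128\delta)}\rfloor\ge2$, $D=J\delta$ and $v=64D/T$. Then
\[\tfrac12\sqrt{c/128}\le D/T\le1/128\qquad\mbox{and}\qquad(1+v)^J\le e^{vJ}\le\sqrt\delta.\]
Take $KT$ staircase arms with delay $\delta$. For $1\le j<J$, batch $j+1$ has $\lceil(1+v)^j\rceil$ plays and $S_j=(1+v)^{-j}/(8J)$. We will let $p\to0$. Note that $m_J\le2J\sqrt\delta\le D$, and put
\[\eta=\sum_{j=1}^{J-1}(m_{j+1}-m_j)S_j\le\tfrac14 .\]
The patient policy with $T-D$ plays gives $\lp\ge KTp(T-D)/(1+\eta+pT)$.

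Rushing $j$ adds at least $(1+v)^j(S_{j-1}-S_j)\ge v/(8J)=8\delta/T$ to the weight of batch $j+1$. So batches $2,\dots,J$ have total weight at least $\eta+8r\delta/T$. Define
\[\psi(y)=y-\frac{D}{1+\eta}\,\one[y>T/4],\qquad\lambda(t)=\frac p{S_{J-1}}+\frac{p\,\psi(T+1-t)}{1+\eta}.\]
The flat term pays for the blind plays. Write $y_l=T+1-t_l$. It suffices to show that
\begin{equation}\label{eq:psi}
\sum_{l\le m_J}\omega_l\,\psi(y_l)\ge(1+\eta)N'\qquad\mbox{whenever }N'>0.
\end{equation}
By \eqref{eq:rush}, we have $y_l\ge N'$ for all $l\le m_J$, and $y_1\ge N'+D-r\delta$.

If $N'\le T/4-D$, then $\psi(y)\ge N'$ for all $y\ge N'$. The weights sum to at least $1+\eta$, so \eqref{eq:psi} holds. Otherwise $z=N'-D/(1+\eta)$ is at least $T/8$, and the left side of \eqref{eq:psi} is at least
\[(z+D-r\delta)+(\eta+8r\delta/T)\,z\ \ge\ (1+\eta)z+D\ =\ (1+\eta)N'.\]

Now apply Lemma~\ref{lem:price}. Since $1/S_{J-1}\le8J\sqrt\delta=8D/\sqrt\delta$,
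\[\frac{1+\eta}{KTp}\,OPT\ \le\ \frac{10D}{\sqrt\delta}+\frac{T+1}2-\frac34\cdot\frac{4D}5\ \le\ \frac{T-1.1D}2 .\]
Letting $p\to0$ and using Lemma~\ref{lem:real}, we obtain
\[\Gamma(T,\delta)\ge\frac{2(T-D)}{T-1.1D}\ge2+\frac D{5T}\ge2+\frac{\sqrt c}{114}.\qedhere\]
\end{proof}

\subsection{The Matching Upper Bound}
\begin{lemma}
$\GB(T,\delta)\le2+23\sqrt c$.
\end{lemma}
\begin{proof}
Let $v=\sqrt{8c}\le1/4$, and let $\{P_i\}$ be a feasible solution of value $V$. Replace each policy, which makes $N$ plays, by the following one. At step $t$, let $\nu$ be the number of plays made so far, and let $a$ be the number made by step $t-\delta$. Quit if $N\le a$, which the first $a$ outcomes decide. Otherwise play if $\nu+1\le(1+v)(a+1)$, and idle if not. This policy makes at most $(1+v)N$ plays.

At an idle step we have $a+1<\delta/v$, because $\nu-a<\delta$. Between idle steps that are at least $\delta$ apart, the integer $a+1$ grows by a factor greater than $1+v$. A set of idle steps with pairwise distances at least $\delta$ therefore has size at most
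\[\frac1v+1+\frac{\ln\delta}{\ln(1+v)}\le\frac{4\ln\delta}v .\]
So there are at most $4cT/v=vT/2$ idle steps before the policy quits.

As in \cite{GM}, interleave the new policies with priorities in decreasing order of $R(P_i)/\T(P_i)$. Arm $i$ is refused at most $(1+v)\sum_{j<i}N_j/K$ times, and this bound is independent of arm $i$. By \eqref{eq:trunc},
\[OPT\ge\sum_iR(P_i)\Big(1-\frac v2-\frac{1+v}{KT}\sum_{j<i}\T(P_j)\Big).\]
For $j<i$ we have $R(P_i)\T(P_j)\le R(P_j)\T(P_i)$, so $\sum_i\sum_{j<i}R(P_i)\T(P_j)\le VKT/2$. Hence $OPT\ge(1/2-v)V$, and $V/OPT\le2+8v\le2+23\sqrt c$.
\end{proof}

The two lemmas prove Theorem~\ref{thm:small}.

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm:large} with $k=\lfloor T/\delta\rfloor$ and with $k=\lceil T/\delta\rceil$. By monotonicity, both gaps are bounded exactly when $T^{\delta/T}$ is bounded.

If $\delta=o(T/\log T)$, apply Theorem~\ref{thm:small} to $\max\{\delta,10^5\}$. If $\delta\ge\epsilon T/\ln T$ along a subsequence, with $\epsilon\le1/128$, apply it to $\lfloor\epsilon T/\ln T\rfloor$. This gives a gap of at least $2+\Omega(\sqrt\epsilon)$ for large $T$.

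Finally, $\delta^{\delta/T}=e^c$. For $c\le1/128$ the displayed formula is Theorem~\ref{thm:small}. For larger $c$, the preceding argument gives $\Gamma-2=\Omega(1)$, and Theorem~\ref{thm:large} gives $\Gamma=\Theta(e^{c/2})$.
\end{proof}

\section{Delayed Feedback with Metric Switching Costs}\label{sec:metric}
We prove Theorem~\ref{thm:metric}. Testing an arm economically takes many rounds of feedback, and each round requires the policy either to wait or to come back.

\subsection{A Lower Bound on the Line}
Let $J$ be the largest integer with $4J^{J+1}\le\delta$, so that $J=\Theta(\log\delta/\log\log\delta)$. Let $B=J^J$ and $n=B\lfloor T/(4JB)\rfloor$. Then $T/(8J)\le n\le T/(4J)$. Place staircase arms at $1,\dots,n$, set $L=n$, and take
\[m_j=J^{j-1},\qquad S_j=J^{-j}\quad(j<J),\qquad p=1/(4n).\]

\begin{lemma}
$OPT_1\ge npT/8$, whereas $OPT_\delta\le70\,npT/J$.
\end{lemma}
\begin{proof}
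Without delay, walk along the line from arm $1$. Test each arm until an alarm or $m_J$ plays, and stay at the first good arm. A test takes at most $J$ plays in expectation. Arm $i$ is good with probability $p$. Independently, with probability at least $1/2-np=1/4$, all earlier arms are bad and their tests take at most $T/2$ steps. This gives the first bound.

Now take any policy with delay $\delta$, and define the schedule of each arm as in Lemma~\ref{lem:price}. The expected total weight of all schedules is at most $T$. Call an arm \emph{promising} if it raises no alarm before play $m_J$. This has probability $\sigma=S_{J-1}=J/B$.

Let $X$ be the number of promising arms that receive at least $m_J$ plays. The expected number of schedules of length at least $m_J$ is $\E[X]/\sigma$, and the informed plays of each earn at most $pT$. Blind plays earn at most $pT/\sigma$ in all. So the expected reward is at most $(1+\E[X])\,pT/\sigma$.

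A schedule with $r\ge J/2$ has total weight at least $J(J-1)/2$. Such schedules contribute at most $2\sigma T/(J(J-1))\le32\sigma n/J$ to $\E[X]$.

Cut time into windows of $\delta$ steps, and cut the line into groups of $B$ consecutive arms. An arm counted by $X$ with $r<J/2$ is played in more than $J/2$ windows; call its group \emph{busy}. A window in which the policy travels a distance $\ell$ meets at most $\ell/B+2$ groups. On every decision path, the number of pairs of a window and a group that it meets is thus at most $n/B+2\lceil T/\delta\rceil\le9n/B$. So there are at most $18n/(BJ)$ busy groups.

The busy groups are chosen adaptively, so we bound their contents pointwise. The number $Z$ of promising arms in a group has mean $J$ and variance at most $J$, and it satisfies $Z\le2J+(Z-J)^2/(4J)$. Sum the first term over busy groups and the second over all groups. In expectation, the busy groups contain at most $36n/B+n/(4B)$ promising arms.

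Since $1\le n/B=\sigma n/J$, we get $1+\E[X]\le70\sigma n/J$.
\end{proof}

With Lemma~\ref{lem:real}, this proves the lower bound. It also applies to the relaxation that combines the two methods of \cite{GM}, which chooses a route of length $L$ and delayed single-arm policies on it with $T$ plays in expectation. Since $J\delta\le T/2$, the patient policies with $\lfloor T/2\rfloor$ plays on all $n$ arms are feasible for that relaxation, and they earn $\Omega(npT)$.

\subsection{An Upper Bound by Repeated Sweeps}
Now let $J$ be the least integer with $J^J\ge\delta$. For large $\delta$ we have $J\ge2$ and $J\delta\le T/4$.

\begin{lemma}
In any metric with a free starting point, $OPT_\delta\ge OPT_1/(64J)$.
\end{lemma}
\begin{proof}
We begin with the Lagrangian reduction of \cite{GM}. Let $\lambda=OPT_1/(2T)$. Let $P_i$ be an undelayed single-arm policy that maximizes $R(P_i)-\lambda\T(P_i)$, with value $Q_i\ge0$ and with $N_i$ plays.

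Consider the optimal undelayed policy. Its coins and the other arms determine whether it ever plays arm $i$. If it does, the expected reward from arm $i$, less $\lambda$ per play, is at most $Q_i$. Hence $\E\sum_{i\ \rm played}Q_i\ge OPT_1-\lambda T=OPT_1/2$. Some walk of length at most $L$ attains this value. Cutting it into $J+1$ pieces gives a walk of length at most $L/(J+1)$ whose set $A$ of arms has $\sum_AQ_i\ge OPT_1/(2J+2)$.

Keep each arm of $A$ independently with probability $\alpha=\min\{1,T/(8J\sum_A\T(P_i))\}$. Since $R(P_i)=Q_i+\lambda\T(P_i)$,
\[\alpha\sum_AR(P_i)\ge\min\Big\{\sum_AQ_i,\ \frac{\lambda T}{8J}\Big\}\ge\frac{OPT_1}{16J}.\]

Sweep the walk back and forth $J+1$ times. In sweep $j\le J$, consider the kept arms for which $N_i$ exceeds the number of plays made so far. Bring each of them up to $J^j$ plays, and wait $\delta$ steps at the end of the sweep. In the last sweep, play each remaining arm without pause until its first $N_i$ outcomes have arrived. Such an arm has $N_i>J^J\ge\delta$. So every kept arm receives at most $JN_i$ plays.

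The waits take at most $T/4$ steps. With probability at least $1/2$, independently of arm $i$, the other arms take at most $T/4$ steps. In that case a kept arm $i$ receives at least $\min\{N_i,T/2\}$ plays within the horizon. By \eqref{eq:trunc} it earns at least $R(P_i)/4$ in expectation, and the lemma follows.
\end{proof}

\section{Conclusions}
The condition $\delta=O(T/\log T)$ in \cite{GM} marks exactly where the weakly coupled relaxation stops being accurate to a constant. Larger delays call for a stronger relaxation. Our proofs point to time-indexed ones, since the examples without switching costs are certified by prices on time steps.

Two questions remain. Our lower bounds use at least three reward values, and we do not know the gap for Bernoulli arms. Also, Theorem~\ref{thm:metric} does not exclude a constant approximation to $OPT_\delta$ by a relaxation that charges for return trips.

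\end{document}
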